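# A Short Proof of the Convergence of Temporal-Difference Learning with Function Approximation

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give a short, self-contained proof of the theorem of Tsitsiklis and Van Roy on TD(λ) with linear function approximation. The theorem is obtained at full strength: the state space may be infinite, the costs and basis functions may be unbounded, λ is any number in [0,1], and the step sizes are any nonincreasing sequence that is square-summable but not summable. We follow the logarithm of one plus the squared parameter error. The noise enters the resulting inequality only through a unit vector, so it can be averaged out before anything is known about the size of the iterates. No separate proof of stability is needed, and the only substantial result we quote is the convergence of $L_2$-bounded martingales. An example shows that, under the same assumptions, every positive moment of the error can diverge.

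## 1 Introduction

Temporal-difference learning (Sutton, 1988) estimates the long-term cost of a Markov chain from a single trajectory. Its basic guarantee is due to Tsitsiklis and Van Roy (1996). With a linear approximator, the parameters converge with probability 1, the limit solves a projected fixed-point equation, and its error is within a constant factor of the best possible.

The description of the limit takes only a little Hilbert space geometry. The difficulty lies in convergence, because the noise is dependent, is unbounded, and multiplies the iterate. The original proof adjoins the eligibility vector to the state, constructs a stationary version of the enlarged chain, and verifies growth and mixing conditions for it. It then invokes a general stochastic approximation theorem of Benveniste, Métivier, and Priouret (1990), which contains the stability argument.

More direct proofs have since been found for bounded noise. Bertsekas and Tsitsiklis (1996, Proposition 4.8) group the iterations into blocks. A refinement of that method underlies the machine-checked proof of Zhang (2025), which treats TD(0) on finite chains with particular step sizes. Mitra (2024) gives a short mean-square analysis for finite chains. Liu, Xie, and Zhang (2026) avoid blocks by correcting a Lyapunov function with a solution of Poisson's equation, but they assume bounds that are uniform over the states. These results do not cover the original theorem.

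Unbounded noise has been treated by sample-path arguments for linear recursions (Kouritzin, 1996; Tadić, 2001) and by the ODE method (Borkar et al., 2021; Liu, Chen, and Zhang, 2025). The last two papers also cover nonlinear recursions. They first prove boundedness, by comparing rescaled iterates with a differential equation over successive time windows, and then prove convergence by a second comparison. Both place additional regularity conditions on the step sizes.

The present proof makes three simplifications.

1. Stability and convergence come from a single one-step inequality. There are no time windows, stopping times, projections, differential equations, or estimates of matrix products.
2. The noise is handled by one summation by parts, which needs only second moments. Allowing unbounded noise adds no step to this argument.
3. The eligibility vector is treated as a geometric sum of delayed terms, so no enlarged Markov chain is constructed.

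Section 2 defines the algorithm, and Section 3 explains the idea. Section 4 states the theorem. The entire proof is in Sections 5 and 6. Section 7 shows why moment bounds on the iterates cannot replace it, and Section 8 concludes.

## 2 Definition of Temporal-Difference Learning

Let $i_0,i_1,\ldots$ be a Markov chain on a finite or countable set $S$, with transition matrix $P=(p_{ij})$. Each state $i$ has a location $\sigma(i)\in\Re^N$. A transition from $i$ to $j$ costs $g(i,j)$, and $\alpha\in(0,1)$ is a discount factor. The cost-to-go function

$$J^*(i)=E\Big[\sum_{t=0}^\infty\alpha^tg(i_t,i_{t+1})\,\Big|\,i_0=i\Big]$$

is to be approximated by $(\Phi'r)(i)=\phi(i)'r$. Here $r\in\Re^K$, the components of $\phi=(\phi_1,\ldots,\phi_K)$ are fixed basis functions, and $\Phi$ is the matrix with columns $\phi(i)$.

Fix $\lambda\in[0,1]$, and write

$$\beta=\alpha\lambda,\qquad f_t=\phi(i_t),\qquad d_t(r)=g(i_t,i_{t+1})+\alpha f_{t+1}'r-f_t'r.$$

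Starting from any $r_0$, and with step sizes $\gamma_t$, the TD(λ) algorithm is

$$r_{t+1}=r_t+\gamma_td_t(r_t)z_t,\qquad z_t=\sum_{m=0}^t\beta^mf_{t-m}.$$

Its limit is described by the operator

$$(T^{(\lambda)}J)(i)=(1-\lambda)\sum_{m=0}^\infty\lambda^mE\Big[\sum_{t=0}^m\alpha^tg(i_t,i_{t+1})+\alpha^{m+1}J(i_{m+1})\,\Big|\,i_0=i\Big]$$

for $\lambda<1$, with $T^{(1)}J=J^*$.

Let $\pi$ be the invariant distribution, $D=\mathrm{diag}(\pi)$, and $E_\pi$ the expectation when $i_0$ has distribution $\pi$. The Hilbert space $L_2(S,D)$ has inner product $\langle J,\bar J\rangle_D=J'D\bar J$ and norm $\|\cdot\|_D$. In this space, $\Pi$ is the orthogonal projection onto the span of the basis functions. Note that $\Phi DJ$ is the vector of inner products $\langle\phi_k,J\rangle_D$.

For finite vectors and matrices we put $\langle X,Y\rangle=\mathrm{trace}(X'Y)$ and $|X|=\langle X,X\rangle^{1/2}$. For random ones we put $\|X\|_2=(E|X|^2)^{1/2}$.

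## 3 Understanding the Proof

This section is motivation only. Let $r^*$ be the intended limit, and let $x_t=r_t-r^*$. The update is affine in $x_t$, so the column vector $y_t=(x_t,1)$ obeys a linear recursion

$$y_{t+1}=y_t+\gamma_tB_ty_t.$$

The random matrices $B_t$ fluctuate around a steady-state mean $B$, which pulls $x_t$ towards zero.

If we monitor $|y_t|^2$, the fluctuations contribute $2\gamma_ty_t'(B_t-B)y_t$ at each step. To sum these terms we would like to know that $y_t$ is bounded, and to prove that $y_t$ is bounded we would like to sum them. Breaking this circle is the purpose of a stability argument.

If we monitor $\log|y_t|^2$, the contribution becomes

$$2\gamma_tu_t'(B_t-B)u_t,\qquad u_t=y_t/|y_t|.$$

However large $y_t$ may be, $u_t$ has length one and moves by at most $2\gamma_t|B_t|$ per step. The fluctuations are therefore summed against small, slowly varying weights, and the circle never arises. The appended coordinate 1 also keeps the logarithm nonnegative, and makes it vanish exactly at $r^*$.

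## 4 Convergence Result

We use the assumptions of Tsitsiklis and Van Roy (1996), omitting their redundant requirement that $J^*$ be finite. Our choice of matrix norm affects only the constants.

**Assumption 1** *(a) The chain has a unique invariant distribution $\pi$, and $\pi(i)>0$ for all $i$. (b) $E_\pi[g^2(i_0,i_1)]<\infty$.*

**Assumption 2** *The basis functions (a) are linearly independent and (b) belong to $L_2(S,D)$.*

**Assumption 3** *(a) For each $q>1$ there is a constant $\mu_q$ with*

$$E\big[|\sigma(i_t)|^q\mid i_0\big]\le\mu_q(1+|\sigma(i_0)|^q)\qquad\text{for all } i_0,t.$$

*(b) For some positive $C_1,q_1$ and all $i,j$,*

$$|\phi(i)|\le C_1(1+|\sigma(i)|^{q_1}),\qquad|g(i,j)|\le C_1(1+|\sigma(i)|^{q_1}+|\sigma(j)|^{q_1}).$$

*(c) For some positive $C_2,q_2$, all $i_0$, and all $m\ge0$, both of the sums*

$$\sum_{\tau=0}^\infty\Big|E[f_\tau f_{\tau+m}'\mid i_0]-E_\pi[f_0f_m']\Big|,$$

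$$\sum_{\tau=0}^\infty\Big|E[f_\tau g(i_{\tau+m},i_{\tau+m+1})\mid i_0]-E_\pi[f_0g(i_m,i_{m+1})]\Big|$$

*are at most $C_2(1+|\sigma(i_0)|^{q_2})$.*

**Assumption 4** *The sequence $\gamma_t$ is deterministic, nonnegative, and nonincreasing, with $\sum_t\gamma_t=\infty$ and $\sum_t\gamma_t^2<\infty$.*

**Theorem 1** *Let Assumptions 1–4 hold, let $\lambda\in[0,1]$, and put $\kappa=\alpha(1-\lambda)/(1-\alpha\lambda)$. Then:*

*(a) $J^*$ is well defined and belongs to $L_2(S,D)$.*

*(b) The TD(λ) iterates converge with probability 1.*

*(c) Their limit is the unique solution $r^*$ of $\Pi T^{(\lambda)}(\Phi'r^*)=\Phi'r^*$.*

*(d) The error of the limit satisfies*

$$\|\Phi'r^*-J^*\|_D\le\frac{\|\Pi J^*-J^*\|_D}{\sqrt{1-\kappa^2}}\le\frac{\|\Pi J^*-J^*\|_D}{1-\kappa}.$$

Before giving the proof, we record what it owes to earlier work. Lemma 1 below condenses the geometric argument of Tsitsiklis and Van Roy (1996). Their bound in (d) is the outer one. The Pythagorean sharpening is also known; see, for example, (Tsitsiklis and Van Roy, 1999). Lemma 2 uses the martingale decomposition of Gordin (1969), familiar in stochastic approximation through Poisson's equation (Métivier and Priouret, 1984) and perturbed Lyapunov functions (Kushner and Yin, 2003). Separating a random linear system into its log-norm and its direction goes back to Furstenberg (1963) and Khasminskii (1967). The last step in the proof of Theorem 2 is a deterministic form of the argument of Robbins and Siegmund (1971).

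Closest to our proof are those of Liu, Xie, and Zhang (2026) and Haque and Maguluri (2024). Both combine this kind of martingale decomposition with a Lyapunov function of quadratic growth. The former needs uniformly bounded coefficients. The latter works with second-moment conditions much like ours, but projects the iterates onto a ball when the noise is unbounded. Our contribution is to apply the decomposition to the direction of $(r_t-r^*,1)$, which removes both restrictions for linear recursions. We are not aware of an earlier proof of Theorem 1 along these lines.

## 5 Preliminaries

The first lemma identifies $r^*$ and the mean direction of the updates.

**Lemma 1** *Under Assumptions 1 and 2, part (a) of Theorem 1 holds, the equation in part (c) has a unique solution $r^*$, and this solution satisfies part (d). Moreover, there are a matrix $A$ and a constant $c>0$ such that, for all $x\in\Re^K$,*

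$$\sum_{m=0}^\infty\beta^mE_\pi[f_0\,d_m(r^*+x)]=Ax,\qquad x'Ax\le-c|x|^2.\tag{1}$$

**Proof:** Jensen's inequality gives $(PJ)^2\le P(J^2)$ at each state. Since $\pi'P=\pi'$, it follows that $\|PJ\|_D\le\|J\|_D$.

By Jensen's inequality and Assumption 1(b), the function $\bar g(i)=\sum_jp_{ij}g(i,j)$ lies in $L_2(S,D)$. Hence $\sum_t(\alpha P)^t\bar g$ converges in $L_2(S,D)$, and also at each state, because $\pi(i)>0$. The same holds with $|g|$ in place of $g$, so Fubini's theorem applies and gives

$$J^*=\sum_{t=0}^\infty(\alpha P)^t\bar g=(I-\alpha P)^{-1}\bar g\in L_2(S,D).$$

The $m$th expectation in the definition of $T^{(\lambda)}J$ is therefore $J^*+(\alpha P)^{m+1}(J-J^*)$. Put $R=\sum_m(\beta P)^m=(I-\beta P)^{-1}$. Summing over $m$ yields

$$T^{(\lambda)}J=J^*+M(J-J^*),\qquad M=(\alpha-\beta)RP,$$

which is also valid for $\lambda=1$. The operator $M$ has norm at most $(\alpha-\beta)/(1-\beta)=\kappa<1$. Since $I-M=R(I-\alpha P)$, we have

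$$T^{(\lambda)}J-J=(I-M)(J^*-J)=R(\bar g+\alpha PJ-J).\tag{2}$$

The map $h(r)=\Phi D\big(T^{(\lambda)}(\Phi'r)-\Phi'r\big)$ is affine, with linear part $A=\Phi D(M-I)\Phi'$. By the Cauchy–Schwarz inequality and Assumption 2(a),

$$x'Ax\le-(1-\kappa)\|\Phi'x\|_D^2\le-c|x|^2$$

for some $c>0$. Thus $h$ has a unique zero $r^*$, and $h(r^*+x)=Ax$. The equation $h(r)=0$ says that $T^{(\lambda)}(\Phi'r)-\Phi'r$ is orthogonal to every basis function, which is the equation in part (c).

With $J=\Phi'r$, the Markov property gives $E_\pi[f_0d_m(r)]=\Phi DP^m(\bar g+\alpha PJ-J)$. By (2), the sum of these vectors with weights $\beta^m$ is $h(r)$. This proves (1).

Finally, let $e=\Phi'r^*-J^*$. The fixed-point equation gives $\Pi e=\Pi Me$, while $e-\Pi e=\Pi J^*-J^*$. By the Pythagorean theorem,

$$\|e\|_D^2\le\kappa^2\|e\|_D^2+\|\Pi J^*-J^*\|_D^2.$$

Since $1-\kappa^2\ge(1-\kappa)^2$, part (d) follows. **q.e.d.**

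We turn to the noise. Let $\mathcal F_t$ be a filtration, and write $E_t=E[\,\cdot\mid\mathcal F_t]$. We say that a sequence of random matrices $N_t$ has *short memory* if each $N_t$ is $\mathcal F_{t+1}$-measurable and

$$\sup_t\|N_t\|_2<\infty,\qquad\sup_t\Big\|\sum_{s\ge t}|E_tN_s|\Big\|_2<\infty.\tag{3}$$

We use the martingale convergence theorem in this form: a series of martingale differences whose second moments are summable converges with probability 1.

**Lemma 2** *Let $N_t$ have short memory, and let $\gamma_t$ satisfy Assumption 4. Let $W_t$ be $\mathcal F_t$-measurable matrices with $|W_t|\le\gamma_t$ and $\sum_t\|W_{t+1}-W_t\|_2<\infty$. Then $\sum_t\langle W_t,N_t\rangle$ converges with probability 1.*

**Proof:** Put $H_t=\sum_{s\ge t}E_tN_s$ and $\xi_t=N_t+H_{t+1}-H_t$. By (3), $\|H_t\|_2$ and $\|\xi_t\|_2$ are bounded by a constant $C$. Dominated convergence gives $E_tH_{t+1}=H_t-E_tN_t$, so $E_t\xi_t=0$. Now write

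$$\langle W_t,N_t\rangle=\langle W_t,\xi_t\rangle+\Big(\langle W_t,H_t\rangle-\langle W_{t+1},H_{t+1}\rangle\Big)+\langle W_{t+1}-W_t,H_{t+1}\rangle.$$

Each of the three terms gives a series that converges with probability 1. The first is a martingale difference with second moment at most $C^2\gamma_t^2$. The second telescopes, and $\langle W_t,H_t\rangle\to0$ because $E\sum_t\langle W_t,H_t\rangle^2\le C^2\sum_t\gamma_t^2<\infty$. The third has expected absolute value at most $C\|W_{t+1}-W_t\|_2$, which is summable. **q.e.d.**

The next result takes the place of the stochastic approximation theorem quoted in the original proof.

**Theorem 2** *Let $x_0\in\Re^K$ be fixed, let $\gamma_t$ satisfy Assumption 4, and let*

$$x_{t+1}=x_t+\gamma_tB_t\begin{bmatrix}x_t\\1\end{bmatrix},$$

*where the $B_t$ are random $K\times(K+1)$ matrices. Suppose that $B_t-B$ has short memory, where $B=[\,A\;\;0\,]$ is deterministic and $x'Ax\le-c|x|^2$ for some $c>0$ and all $x$. Then $x_t\to0$ with probability 1.*

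**Proof:** Append a row of zeros to $B_t$ and to $B$, keeping their names. Then $y_t=(x_t,1)$ is $\mathcal F_t$-measurable and satisfies $y_{t+1}=y_t+\gamma_tB_ty_t$. Define

$$u_t=\frac{y_t}{|y_t|},\qquad V_t=\log|y_t|^2=\log(1+|x_t|^2)\ge0,\qquad W_t=\gamma_tu_tu_t'.$$

Since $\log a\le a-1$,

$$V_{t+1}-V_t=\log|u_t+\gamma_tB_tu_t|^2\le2\gamma_tu_t'B_tu_t+\gamma_t^2|B_t|^2.$$

Also, $u_t'Bu_t=x_t'Ax_t/(1+|x_t|^2)\le-c(1-e^{-V_t})$. Therefore

$$V_{t+1}\le V_t-2c\gamma_t(1-e^{-V_t})+\epsilon_t,\qquad\epsilon_t=2\langle W_t,B_t-B\rangle+\gamma_t^2|B_t|^2.\tag{4}$$

We claim that $\sum_t\epsilon_t$ converges with probability 1. The vector $v=u_t+\gamma_tB_tu_t$ is within $\gamma_t|B_t|$ of $u_t$. It is at least as close to $u_{t+1}=v/|v|$, its nearest point on the unit sphere. Hence $|u_{t+1}-u_t|\le2\gamma_t|B_t|$. Since $|uu'-ww'|\le2|u-w|$ for unit vectors $u$ and $w$, we obtain

$$|W_{t+1}-W_t|\le(\gamma_t-\gamma_{t+1})+4\gamma_t^2|B_t|.$$

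As $\|B_t\|_2$ is bounded, both $\sum_t\|W_{t+1}-W_t\|_2$ and $E\sum_t\gamma_t^2|B_t|^2$ are finite. Since $|W_t|=\gamma_t$, Lemma 2 proves the claim.

Fix a sample path on which $\sum_t\epsilon_t$ converges. By (4), the sequence $V_t+\sum_{s\ge t}\epsilon_s$ decreases at step $t$ by at least $2c\gamma_t(1-e^{-V_t})\ge0$, and it is bounded below. Consequently $V_t$ has a finite limit, and $\sum_t\gamma_t(1-e^{-V_t})<\infty$. Because $\sum_t\gamma_t=\infty$, the limit is zero. Thus $x_t\to0$. **q.e.d.**

## 6 Proof of Theorem 1

In view of Lemma 1, it remains to show that $x_t=r_t-r^*$ tends to zero. By conditioning, we may take $i_0$ to be fixed. Let $\mathcal F_t$ be generated by $i_0,\ldots,i_t$. Below, $C$ denotes constants that do not depend on $t$, $k$, or $m$.

Define $\psi_t=(\alpha f_{t+1}-f_t,\;d_t(r^*))\in\Re^{K+1}$, so that $d_t(r^*+x)$ is the inner product of $\psi_t$ with $(x,1)$. Then $x_t$ obeys the recursion of Theorem 2 with $B_t=z_t\psi_t'$, which is $\mathcal F_{t+1}$-measurable.

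The matrices $E_\pi[f_0\psi_m']$ are bounded in $m$, by the Cauchy–Schwarz inequality and Assumptions 1(b) and 2(b). Equation (1) says that

$$\sum_{m=0}^\infty\beta^mE_\pi[f_0\psi_m']=[\,A\;\;0\,]=B.$$

With the convention $f_k=0$ for $k<0$, we therefore have

$$B_s-B=\sum_{m=0}^\infty\beta^mY_{s-m,m},\qquad Y_{k,m}=f_k\psi_{k+m}'-E_\pi[f_0\psi_m']\quad(k\ge-m).\tag{5}$$

We check the two conditions in (3).

By Assumption 3(a), every moment of $|\sigma(i_t)|$ is bounded in $t$. By Assumption 3(b), so are the fourth moments of $f_t$ and $\psi_t$. The Cauchy–Schwarz inequality gives

$$\|Y_{k,m}\|_2\le C.\tag{6}$$

Hence the series in (5) converges in $L_2$, and $\|B_s-B\|_2\le C/(1-\beta)$. This is the first condition.

The matrix $f_k\psi_{k+m}'$ is a fixed linear function of $f_kf_{k+m}'$, $f_kf_{k+m+1}'$, and $f_kg(i_{k+m},i_{k+m+1})$. Assumption 3(c), applied to the chain restarted at $i_t$, thus gives

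$$\sum_{k\ge t}|E_tY_{k,m}|\le C(1+|\sigma(i_t)|^{q_2}).\tag{7}$$

The right-hand side is bounded in $L_2$, uniformly in $t$. By (5),

$$\sum_{s\ge t}|E_t(B_s-B)|\le\sum_{m=0}^\infty\beta^m\Big(\sum_{k=t-m}^{t-1}|E_tY_{k,m}|+\sum_{k\ge t}|E_tY_{k,m}|\Big).$$

The first inner sum has $m$ terms, each of $L_2$ norm at most $C$ by (6) and the conditional Jensen inequality. The second is controlled by (7). It follows that

$$\Big\|\sum_{s\ge t}|E_t(B_s-B)|\Big\|_2\le C\sum_{m=0}^\infty(m+1)\beta^m=\frac{C}{(1-\beta)^2},$$

which is finite for every $\lambda\in[0,1]$ because $\beta\le\alpha<1$. This is the second condition. Theorem 2 now gives $r_t\to r^*$ with probability 1. **q.e.d.**

## 7 The Importance of the Logarithm

One might hope to prove Theorem 1 by extending the mean-square estimates known for finite chains. The following example, which is not needed for the proof, rules this out. Borkar et al. (2021) gave an earlier example of a linear stochastic approximation that converges with probability 1 while its second moment diverges. Here the algorithm is TD(0) itself, and all positive moments diverge.

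**Theorem 3** *There is an instance of TD(0) that satisfies Assumptions 1–4 and has $E|r_t-r^*|^p\to\infty$ for every $p>0$.*

**Proof:** Let $S=\{1,2,\ldots\}$ and $\pi(j)=2^{-j}$. At each step, the chain stays where it is with probability $1/2$, and otherwise draws a fresh state from $\pi$. Take

$$\sigma(j)=\phi(j)=j,\qquad g=0,\qquad\alpha=\tfrac12,\qquad\gamma_t=\frac1{t+1},\qquad i_0=r_0=1.$$

Assumptions 1, 2, 3(b), and 4 are immediate, and $r^*=0$. For every $\pi$-integrable function $F$,

$$(P^\tau F)(i)-\pi'F=2^{-\tau}\big(F(i)-\pi'F\big).$$

Taking $F(j)=j^q$ gives Assumption 3(a). Taking $F(j)=j\,(P^m\phi)(j)$, which lies between $0$ and $j(j+2)$, gives Assumption 3(c).

The update is

$$r_{t+1}=\Big(1+\frac{i_t(i_{t+1}/2-i_t)}{t+1}\Big)r_t.$$

For $n\ge3$, the event $i_1=\cdots=i_n=n$ has probability at least $2^{-n-1}2^{-(n-1)}=4^{-n}$. On this event, the factor at $t=0$ equals $n/2$, and the factors at $t=1,\ldots,n-1$ are at most $1-n/2$. Hence

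$$E|r_n|^p\ge4^{-n}(n/2-1)^{np}\to\infty.$$

**q.e.d.**

## 8 Conclusions

The convergence of TD(λ) rests on three facts. The mean update is negative definite. The direction of $(r_t-r^*,1)$ changes slowly, whatever the size of the error. Noise with short memory has a convergent sum against small, slowly changing weights. Inequality (4) combines them.

The proof uses somewhat less than was assumed. Assumption 3(a) is needed only to bound the moment of order $\max\{4q_1,2q_2\}$. Monotonicity of the step sizes can be replaced by $\sum_t|\gamma_{t+1}-\gamma_t|<\infty$.

Theorem 2 also contains the result that Tsitsiklis and Van Roy (1996) quote without proof as their Theorem 2. In their notation, let $\mathcal F_t$ be generated by $X_0,\ldots,X_t$, and take $B_t=[\,A(X_t)\;\;A(X_t)r^*+b(X_t)\,]$. Their conditions (e) and (f) give the first bound in (3), and their conditions (e) and (g) give the second.
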